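\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dett}{\det\nolimits_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}

\title[Mallows models with several rankings and many-body costs]{On the partition function of Mallows models with several rankings and many-body costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
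\begin{document}

\begin{abstract}
Fix $r\ge2$ and $k\ge1$. We consider Gibbs measures on $r$ rankings of $n$ labels. The energy is $n$ times the average of a fixed real cost over $k$-tuples of rank vectors, and the cost is Lipschitz on each region where the relative order of the ranks is fixed. We prove that the partition function satisfies $L_n\sim C_*n^\alpha(\log n)^\beta e^{-n\Gamma_0}$ with $\alpha$ rational. The sequence $e^{n\Gamma_0}L_n$ has a finite limit exactly when every minimizer of the free energy is nondegenerate, and we express this limit through Carleman--Fredholm determinants. The case $r=2$, $k=1$, with a symmetric $C^2$ cost, is Pal's conjecture, proved by Tripathi. We also obtain an asymptotic formula for the $r$-dimensional permanent of a stochastic array whose entries are within a constant factor of each other.
\end{abstract}
\maketitle

\section{Introduction}

A Mallows model \cite{Mallows,Diaconis} is a Gibbs measure on the symmetric group $\mathfrak S_n$ that penalizes disagreement with a reference ranking. For the energy $\sum_i c(i/n,\sigma(i)/n)$ with $c$ continuous, Mukherjee \cite{Muk} found the exponential rate $-\Gamma_0$ of the partition function $L_n$. Pal \cite{Pal} conjectured a Fredholm determinant formula for the limit of $e^{n\Gamma_0}L_n$. Tripathi \cite{Tri} proved it for symmetric $C^2$ costs, using McCullagh's approximation of the permanent \cite{McC} (see also \cite[Proposition 3.1]{DW}). Ottolini and Starr \cite{OS} treated costs that are constant on blocks. Duan, Lyu and Powell \cite{DLP} treated $C^1$ costs, and also continuous costs when $\Gamma_0$ is replaced by its discrete analogue.

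In all these results $L_n$ is the permanent of a matrix. This structure is lost when three or more rankings are compared, or when the energy involves several labels at a time. In the first situation, Barvinok and Samorodnitsky \cite{BS} determined the partition function up to a factor $n^{O(1)}$. In the second, Borga, Das, Mukherjee and Winkler \cite{BDMW} found the exponential rate when the energy is a pattern density. We determine $L_n$ up to a factor $1+o(1)$ for a class of models that allows both features, together with dependence on the values of the ranks.

Fix $r\ge2$ and $k\ge1$. Let $Q=[0,1]^r$, with points $p=(p^1,\dots,p^r)$. A \emph{tie} in $(p_1,\dots,p_k)\in Q^k$ is an equality $p_i^s=p_j^s$ with $i\ne j$. The tuples without ties form $(k!)^r$ convex sets, which we call \emph{chambers}.

\begin{assumption}\label{ass}
The cost $c:Q^k\to\R$ is invariant under permutations of its $k$ arguments and is Lipschitz on each chamber.
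\end{assumption}

The values of $c$ at ties do not enter the model. At a tuple with exactly one tie, we define $c$ to be the mean of its two one-sided limits.

Given $\sigma_2,\dots,\sigma_r\in\mathfrak S_n$, the rank vector of the label $i$ is $X_i=(i,\sigma_2(i),\dots,\sigma_r(i))/n$. Put
\[
U_n(c)=\frac{(n-k)!}{n!}\sum_{i_1,\dots,i_k\text{ distinct}}c(X_{i_1},\dots,X_{i_k}),
\qquad
L_n=\frac1{n!^{\,r-1}}\sum_{\sigma_2,\dots,\sigma_r}e^{-nU_n(c)}.
\]
For $r=2$ and $k=1$ this is the partition function of \cite{Pal,Tri}. Assumption~\ref{ass} covers Spearman's footrule, Kendall's tau, all pattern densities, quadratic assignment energies with Lipschitz coefficients, Kendall's coefficient of concordance of $r$ rankings, and linear combinations of these.

\subsection{Setup and the main result}

Let $\lambda=\lambda_1\otimes\dots\otimes\lambda_r$ be a product probability measure. It is Lebesgue measure on $Q$ unless we say otherwise; the only other case we need is the uniform measure on a finite product set. Let $\Pi$ be the set of probability measures with marginals $\lambda_1,\dots,\lambda_r$. We identify measures with their densities, call a density in $\Pi$ \emph{stochastic}, and write $\mu(f)=\int f\,d\mu$. Let $\Ent(\mu)$ be the relative entropy of $\mu$ with respect to $\lambda$. A function of the form $\sum_su_s(p^s)$ is called \emph{additive}.

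For every bounded $\phi$ there is a unique stochastic density
\[
\rho[\phi](p)=\exp\Bigl(-\phi(p)-\sum_sa_s(p^s)\Bigr)
\]
with bounded \emph{potentials} $a_s$ \cite{CL}. The potentials are unique up to constants. Put $\gamma(\phi)=-\sum_s\lambda_s(a_s)$. For $\mu\in\Pi$, the quantity $\mu(\phi)+\Ent(\mu)-\gamma(\phi)$ is the relative entropy of $\mu$ with respect to $\rho[\phi]$. Hence $\rho[\phi]$ is the unique minimizer of $\mu(\phi)+\Ent(\mu)$ on $\Pi$, and the minimum is $\gamma(\phi)$.

Let $\rho$ be stochastic with $\log\rho$ bounded, and let $\rho_{st}$ be its bivariate marginals. Let $\HH=\bigoplus_sL^2_0(\lambda_s)$, where $L^2_0$ denotes the functions of mean zero. Define $T:\HH\to\HH$ and $\iota:\HH\to L^2(\rho)$ by
\[
(Tu)_s(x)=\sum_{t\ne s}\int\rho_{st}(x,y)u_t(y)\,\lambda_t(dy),\qquad (\iota u)(p)=\sum_su_s(p^s).
\]
Then $T$ is self-adjoint and Hilbert--Schmidt, and $G:=I+T=\iota^*\iota\ge(\inf\rho)I$. The orthogonal projection of $L^2(\rho)$ onto the complement of the additive functions is
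\begin{equation}\label{eq:P}
Pf=f-\rho(f)-\iota G^{-1}\iota^*f .
\end{equation}
For a self-adjoint Hilbert--Schmidt operator $N$ with eigenvalues $\omega_j$, the Carleman--Fredholm determinant is $\dett(I+N)=\prod_j(1+\omega_j)e^{-\omega_j}$.

The free energy and its minimum are
\[
\mathcal I(\mu)=\mu^{\otimes k}(c)+\Ent(\mu),\qquad \Gamma_0=\min_{\mu\in\Pi}\mathcal I(\mu).
\]
Let $\mathcal M$ be the set of minimizers. The first two variations of $\mu^{\otimes k}(c)$ are
\[
\phi_\mu(p)=k\int c(p,\cdot)\,d\mu^{\otimes(k-1)},\qquad
W_\mu(p,q)=k(k-1)\int c(p,q,\cdot)\,d\mu^{\otimes(k-2)},
\]
with $W_\mu=0$ if $k=1$. We will see that $\mathcal M$ is nonempty, and that each $\rho\in\mathcal M$ is Lipschitz and equals $\rho[\phi_\rho]$. We regard $W=W_\rho$ as a Hilbert--Schmidt operator on $L^2(\rho)$ and set
\begin{align*}
\tau(W)&=\sum_{s=1}^r\int_{p^s=q^s}W(p,q)\rho(p)\rho(q),\\
\Theta(W)&=\tau(W)-r\,\rho^{\otimes2}(W)+\tr\bigl((G^{-1}-I)\iota^*W\iota\bigr).
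\end{align*}
Integrals over a set such as $\{p^s=q^s\}$ are taken with respect to Lebesgue measure in the free coordinates.

\begin{theorem}\label{thm:main}
Let $c$ satisfy Assumption~\ref{ass}. Then $\kappa:=\max_{\rho\in\mathcal M}\dim\ker(I+PWP)$ is finite, and the following hold.
\begin{enumerate}[(i)]
\item There are $C_*\in(0,\infty)$, a rational $\alpha\in[\kappa/4,\kappa/2]$ and an integer $\beta\ge0$ such that
\[
L_n=(1+o(1))\,C_*\,n^\alpha(\log n)^\beta e^{-n\Gamma_0}.
\]
\item If $\kappa=0$, then $\mathcal M$ is finite and
\[
\lim_{n\to\infty}e^{n\Gamma_0}L_n=\sum_{\rho\in\mathcal M}
\frac{\exp\bigl(\frac12\sum_s(a_s(1)-a_s(0))+\frac12\Theta(W)\bigr)}{\sqrt{\dett(I+T)\,\dett(I+PWP)}},
\]
where the $a_s$ are the potentials of $\phi_\rho$.
\end{enumerate}
In particular, $e^{n\Gamma_0}L_n$ has a finite limit if and only if $\kappa=0$.
\end{theorem}

For $k=1$ the minimizer is unique and $\kappa=0$. Taking $c=-\log\rho$, where $\rho$ is any positive Lipschitz stochastic density on $Q$, we get
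\[
\frac1{n!^{\,r-1}}\sum_{\sigma_2,\dots,\sigma_r}\prod_{i=1}^n\rho(X_i)\longrightarrow\dett(I+T)^{-1/2}.
\]
If $r=2$, the eigenvalues of $T$ are $\pm s_j$, where the $s_j$ are the singular values of the kernel $\rho-1$. The limit is then $\prod_j(1-s_j^2)^{-1/2}$, which is the formula of \cite{Pal,Tri}.

Our replacement for McCullagh's approximation needs no regularity.

\begin{theorem}\label{thm:per}
Let $\rho$ be a stochastic density for the uniform measure on $[n]^r$, with $|\log\rho|\le B$. Then
\[
\frac1{n!^{\,r-1}}\sum_{\sigma_2,\dots,\sigma_r}\prod_{i=1}^n\rho(i,\sigma_2(i),\dots,\sigma_r(i))=\det(I+T)^{-1/2}\bigl(1+O(n^{-1/4})\bigr),
\]
where the implied constant depends only on $r$ and $B$.
\end{theorem}

For $r\ge3$ this improves the factor $n^{O(1)}$ of \cite{BS} to $1+o(1)$. For $r=2$ the formula is McCullagh's, and his error term is better.

\begin{remark}\label{rem:sharp}
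A power of $n$ does occur: there is a smooth cost with $r=k=2$ and $\alpha=1/4$. Also, Theorem~\ref{thm:main} fails if Lipschitz continuity is replaced by H\"older continuity of any order less than one, already for $r=2$ and $k=1$. Both examples are in Section~\ref{sec:ex}.
\end{remark}

\begin{remark}
Rescaling after each deletion of an edge is the inductive scheme of \cite{BS}; for matrices it is also the sampling scheme of \cite{BeS}. Our main observation is that the error of order $1/m$ in a step of size $m$ has mean zero (Lemma~\ref{lem:step}). This leads to an approximate measure-valued martingale, which controls the nonlinear part of the energy. The local limit interpretation of block-constant weights appears for $r=2$ in \cite{OS}. We deduce Gaussian fluctuations of linear statistics from partition functions as in \cite{DLP}. For independent variables, Laplace asymptotics with determinants go back to \cite{Bol,BAB}, and smoothing by an auxiliary Gaussian is classical \cite{EN}.
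\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We state four auxiliary results and deduce Theorem~\ref{thm:main} from them. Their proofs, and the proof of Theorem~\ref{thm:per}, are in Section~\ref{sec:rest}. Let $\Lip$ be the Banach algebra of Lipschitz functions on $Q$, normed by the supremum plus the Lipschitz constant. Put $\hat\mu=\frac1n\sum_i\delta_{X_i}$, and let $\E_0$ denote the average over $\sigma_2,\dots,\sigma_r$.

\begin{lemma}[Scaling]\label{lem:scale}\leavevmode
\begin{enumerate}[(a)]
\item We have $|\log\rho[\phi]|\le(r+1)\osc\phi$. If $\phi\in\Lip$, then $\|\log\rho[\phi]\|_\Lip\le C_r\|\phi\|_\Lip$.
\item If $\rho$ is stochastic and $|\log\rho|\le B$, the norms of $G^{-1}$ and $P$ on bounded functions are at most $C_{r,B}$.
\item The maps $\phi\mapsto\log\rho[\phi]$ and $\gamma$ are real analytic, both on $L^\infty$ and on $\Lip$. With $\rho=\rho[\phi]$,
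\[
D\log\rho[\phi]f=-Pf,\qquad D\gamma(\phi)f=\rho(f),\qquad D^2\gamma(\phi)(f,f)=-\|Pf\|^2_{L^2(\rho)}.
\]
\item If $|\log w|\le B$ and all $r$ marginals of $w$ are uniformly within $\varepsilon$ of $1$, then
$|\log\rho[-\log w]-\log w|\le C_{r,B}\,\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Linear energies]\label{prop:lin}
If $\phi_n\to\phi$ in $\Lip$, then
\[
e^{n\gamma(\phi_n)}\,\E_0e^{-n\hat\mu(\phi_n)}\longrightarrow
\mathcal C(\phi):=e^{\frac12\sum_s(a_s(1)-a_s(0))}\dett(I+T)^{-1/2},
\]
where $a_s$ and $T$ belong to $\rho[\phi]$.
\end{proposition}

This proves Theorem~\ref{thm:main} for $k=1$, so let $k\ge2$. The tuples $(p,q_2,\dots,q_k)$ and $(p',q_2,\dots,q_k)$ lie in the same chamber unless a coordinate of some $q_j$ lies between the corresponding coordinates of $p$ and $p'$. It follows that
\[
\Lambda:=\sup_{\mu\in\Pi}\|\phi_\mu\|_\Lip<\infty.
\]
For the same reason,
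\begin{equation}\label{eq:multi}
(f_2,\dots,f_k)\mapsto\int c(\cdot,q_2,\dots,q_k)\prod_jf_j(q_j)\,dq_j\quad\text{is bounded from }(L^\infty)^{k-1}\text{ to }\Lip .
\end{equation}
Set $\mathcal D=\{\rho[\phi]:\|\phi\|_\Lip\le\Lambda+1\}$.

We next approximate $c$ by a kernel of finite rank. Let $\psi_0,\dots,\psi_M$ be the piecewise linear hat functions on $[0,1]$ with nodes $j/M$. Move a number $x$ at random by choosing $j$ with probability $\psi_j(x)$ and then sampling from the density proportional to $\psi_j$. Let $c_M$ be the expectation of $c$ after all $rk$ coordinates have been moved independently, and let $h_M=c-c_M$.

Let $\Phi:Q\to\R^d$, with $d=(M+1)^r$, list the products $\prod_s\psi_{j_s}(p^s)$. It takes values in the probability simplex, and $\mu^{\otimes k}(c_M)=F_M(\mu(\Phi))$ for a homogeneous polynomial $F_M$. Coordinates move by at most $2/M$. So $|h_M|\le C$, the function $h_M$ is $CM$-Lipschitz on chambers, and
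\begin{equation}\label{eq:small}
|h_M(p_1,\dots,p_k)|\le C/M\quad\text{unless }|p_i^s-p_j^s|\le4/M\text{ for some }s\text{ and }i\ne j .
\end{equation}
Consequently, for $\mu\in\Pi$ and $n\ge\max(M,k)$,
\begin{equation}\label{eq:approx}
|\mu^{\otimes k}(c)-F_M(\mu(\Phi))|\le C/M,\qquad |U_n(c)-F_M(\hat\mu(\Phi))|\le C/M .
\end{equation}
In particular $\mu^{\otimes k}(c)$ is continuous on the weakly compact set $\Pi$, and $\mathcal I$ attains its minimum.

Given $\rho_n\in\mathcal D$, let $\E_{\rho_n}$ be expectation for the law proportional to $\prod_i\rho_n(X_i)$. For a function $f$ on $Q$ and a symmetric kernel $h$ on $Q^k$, put
\[
\xi_n(f)=\sqrt n\,(\hat\mu-\rho_n)(f),\qquad
\Psi_n(h)=n\bigl[U_n(h)-\rho_n^{\otimes k}(h)-k(\hat\mu-\rho_n)(\bar h)\bigr],
\]
where $\bar h(p)=\int h(p,\cdot)\,d\rho_n^{\otimes(k-1)}$. Given $\rho$, let $\xi$ be the centered Gaussian process on $L^2(\rho)$ with covariance $\ip{Pf}{Pg}$. With the spectral decomposition $PWP=\sum_j\omega_j\,u_j\otimes u_j$, define
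\[
Y(W)=\frac12\sum_j\omega_j\bigl(\xi(u_j)^2-1\bigr)-\frac12\Theta(W).
\]

\begin{proposition}[The nonlinear remainder]\label{prop:rem}
There is $M_0$, depending only on $c$, such that the following hold whenever $\rho_n,\rho\in\mathcal D$ and $\rho_n\to\rho$ in $\Lip$.
\begin{enumerate}[(a)]
\item For every $M\ge M_0$, $\limsup_n\E_{\rho_n}e^{2|\Psi_n(h_M)|}<\infty$.
\item For every finite vector $f$ of Lipschitz functions, $(\Psi_n(c),\xi_n(f))$ converges in law to $(Y(W_\rho),\xi(f))$.
\end{enumerate}
\end{proposition}

The functional $\mathcal I$ need not be convex, so we add a penalty. For $K>0$ and $z\in\R^d$, let
\[
\mathcal I_z(\mu)=\mathcal I(\mu)+\frac K2|\mu(\Phi)-z|^2,\qquad\Gamma(z)=\min_\Pi\mathcal I_z .
\]
The function $\Gamma$ is continuous, tends to infinity with $|z|$, and has minimum $\Gamma_0$.

\begin{lemma}[Reduction to finite dimension]\label{lem:red}
One can choose $M\ge M_0$, $K>0$ and $\varepsilon_0>0$ so that $D^2F_M+KI\ge0$ on the simplex and the following hold on $\mathcal U=\{z:\Gamma(z)<\Gamma_0+\varepsilon_0\}$.
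\begin{enumerate}[(a)]
\item $\mathcal I_z$ has a unique minimizer $\rho_z$. It lies in $\mathcal D$, and $\rho_z=\rho[\phi^z]$ with
$\phi^z=\phi_{\rho_z}+K(\rho_z(\Phi)-z)\cdot\Phi$.
\item The maps $z\mapsto\phi^z\in\Lip$ and $\Gamma$ are real analytic.
\item Define $A=I+PWP$ and $Sv=P(v\cdot\Phi)$, $v\in\R^d$, at $\rho_z$. Then $A+KSS^*$ is invertible and
\begin{equation}\label{eq:hess}
D^2\Gamma(z)=K\bigl(I-KS^*(A+KSS^*)^{-1}S\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

We also use the following consequence of resolution of singularities \cite[Chapter 7]{AGV}. Let $g$ be real analytic near a local minimum point $z_0$, with $g(z_0)=0$. Let $\chi$ be smooth and supported sufficiently close to $z_0$. Then $\int\chi e^{-ng}$ has an asymptotic expansion in the functions $n^{-a}(\log n)^b$. Here $a$ runs through finitely many arithmetic progressions of nonnegative rationals, and $b$ through finitely many nonnegative integers. The minimum need not be isolated.

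\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $M$, $K$ and $\varepsilon_0$ as in Lemma~\ref{lem:red}. Gaussian integration gives
\[
L_n=\Bigl(\frac{Kn}{2\pi}\Bigr)^{d/2}\int_{\R^d}L_n(z)\,dz,\qquad
L_n(z)=\E_0\exp\Bigl(-nU_n(c)-\frac{Kn}2|\hat\mu(\Phi)-z|^2\Bigr).
\]

\emph{Step 1: the integrand.} Let $z_n\to z$ in $\mathcal U$, and take $\rho_n=\rho_{z_n}$ and $\phi_n=\phi^{z_n}$. Expanding the square and using $\gamma(\phi_n)=\rho_n(\phi_n)+\Ent(\rho_n)$, we get
\[
nU_n(c)+\frac{Kn}2|\hat\mu(\Phi)-z_n|^2=n\bigl(\Gamma(z_n)-\gamma(\phi_n)\bigr)+n\hat\mu(\phi_n)+\Psi_n(c)+\frac K2|\xi_n(\Phi)|^2 .
\]
Therefore
\[
e^{n\Gamma(z_n)}L_n(z_n)=\Bigl(e^{n\gamma(\phi_n)}\E_0e^{-n\hat\mu(\phi_n)}\Bigr)\,\E_{\rho_n}e^{-\Psi_n(c)-\frac K2|\xi_n(\Phi)|^2}.
\]
We have $nU_n(c_M)=nF_M(\hat\mu(\Phi))+O(1)$ and $D^2F_M\ge-KI$. So Taylor's formula gives $\Psi_n(c_M)+\frac K2|\xi_n(\Phi)|^2\ge-C$. The variable in the last expectation is thus at most $Ce^{|\Psi_n(h_M)|}$, and it is uniformly integrable by Proposition~\ref{prop:rem}(a). Propositions~\ref{prop:lin} and~\ref{prop:rem}(b) now give
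\[
e^{n\Gamma(z_n)}L_n(z_n)\longrightarrow\mathcal A(z):=\mathcal C(\phi^z)\,\E\, e^{-Y(W_{\rho_z})-\frac K2|\xi(\Phi)|^2}\in(0,\infty).
\]
Since this holds for every sequence $z_n\to z$, the function $\mathcal A$ is continuous and the convergence is locally uniform on $\mathcal U$.

\emph{Step 2: localization.} By Proposition~\ref{prop:lin} and uniform approximation, $\frac1n\log\E_0e^{-n\hat\mu(\phi)}\to-\gamma(\phi)$ for all continuous $\phi$. The entropy, extended by $+\infty$ outside $\Pi$, is convex and lower semicontinuous, so it is the Legendre transform of this limit. As the space of probability measures on $Q$ is compact, $\hat\mu$ satisfies the large deviation upper bound with this rate \cite[Theorem 4.5.3]{DZ}.

Apply the upper bound in Varadhan's lemma with $c$ replaced by $c_{M'}$, and let $M'\to\infty$ using \eqref{eq:approx}. This gives $\limsup_n\frac1n\log L_n(z)\le-\Gamma(z)$. The bound is uniform on compact sets, because the functions $\frac1n\log L_n(z)$ are equi-Lipschitz there. For $|z|\ge1$ we also have $L_n(z)\le\exp(n\|c\|_\infty-\frac{Kn}2(|z|-1)^2)$.

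Choose $\chi\in C_c^\infty(\mathcal U)$ with $0\le\chi\le1$ and $\chi=1$ on $\{\Gamma\le\Gamma_0+\varepsilon_0/2\}$. We conclude that
\begin{equation}\label{eq:laplace}
e^{n\Gamma_0}L_n=(1+o(1))\Bigl(\frac{Kn}{2\pi}\Bigr)^{d/2}\int\chi\mathcal A\,e^{-n(\Gamma-\Gamma_0)}\,dz+O(e^{-n\varepsilon_0/4}).
\end{equation}

\emph{Step 3: proof of (i).} By Lemma~\ref{lem:red}(a), the map $\rho\mapsto z=\rho(\Phi)$ is a bijection from $\mathcal M$ onto the compact set of minimizers of $\Gamma$. At such a point, $\rho_z=\rho$ and $\phi^z=\phi_\rho$. By \eqref{eq:hess}, $S^*$ maps $\ker A$ bijectively onto $\ker D^2\Gamma(z)$, with inverse $K(A+KSS^*)^{-1}S$. In particular $\kappa\le d$.

Suppose this kernel has dimension $j$. The Morse lemma with parameters gives local coordinates $(x,y)\in\R^{d-j}\times\R^j$ in which $\Gamma-\Gamma_0=|x|^2+g(y)$, with $g\ge0$ and $g=O(|y|^3)$. Nonnegativity forces $g=O(|y|^4)$. A small neighborhood of $z$ therefore contributes between constant multiples of $n^{j/4}$ and $n^{j/2}$ to \eqref{eq:laplace}. By compactness,
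\[
C^{-1}n^{\kappa/4}\le e^{n\Gamma_0}L_n\le Cn^{\kappa/2}.
\]

Replace $\mathcal A$ in \eqref{eq:laplace} by a smooth positive function. By a partition of unity, the main term then has an expansion of the form quoted above. The lower bound shows that the expansion has a nonzero leading term. Its exponents $\alpha,\beta$ do not depend on the smooth function, since any two such functions are comparable on the support of $\chi$. On that support, $\mathcal A$ lies between two smooth positive functions whose ratio is arbitrarily close to $1$. This proves (i).

\emph{Step 4: proof of (ii).} If $\kappa=0$, the minima of $\Gamma$ are nondegenerate, hence finite in number. Fix $\rho\in\mathcal M$ and $z=\rho(\Phi)$. The second variation of $\mathcal I$ in the direction $\rho Pf$, for bounded $f$, is $\ip{Pf}{APf}$. So $A\ge0$. Since $A-I$ is compact and $\ker A=0$, the operator $A$ is invertible.

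Put $\Sigma=S^*A^{-1}S$. Then \eqref{eq:hess} becomes $D^2\Gamma(z)=K(I+K\Sigma)^{-1}$. By Laplace's method, the contribution of $z$ to \eqref{eq:laplace} tends to $\mathcal A(z)\det(I+K\Sigma)^{1/2}$. On the other hand,
\[
\E\,e^{-Y(W)}=e^{\Theta(W)/2}\dett(I+PWP)^{-1/2}.
\]
After tilting by $e^{-Y(W)}$, the vector $\xi(\Phi)$ is centered Gaussian with covariance $\Sigma$. Hence
\[
\mathcal A(z)=\mathcal C(\phi_\rho)\,e^{\Theta(W)/2}\dett(I+PWP)^{-1/2}\det(I+K\Sigma)^{-1/2}.
\]
The factors involving $K$ cancel, and summing over $\mathcal M$ proves (ii).
\end{proof}

\section{Remaining proofs}\label{sec:rest}

\subsection{Proof of Lemma~\ref{lem:scale}}

The marginal constraints say that
\[
a_s(p^s)=\log\int \exp\Bigl(-\phi(p)-\sum_{t\ne s}a_t(p^t)\Bigr)\prod_{t\ne s}\lambda_t(dp^t).
\]
So the oscillation and the Lipschitz constant of $a_s$ are at most those of $\phi$. Since $\rho[\phi]$ has mean one, (a) follows.

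We have $G^{-1}=I-TG^{-1}$. Here $G^{-1}$ has norm at most $e^B$ on $\HH$, and $T$ has norm at most $C_{r,B}$ from $L^2$ to $L^\infty$. Also $(\iota^*f)_s$ is the centered conditional expectation of $f$ given $p^s$. With \eqref{eq:P}, this gives (b). If $\rho$ is Lipschitz, the same identity shows that $G^{-1}$ is bounded on Lipschitz functions.

For (c), write the density as $\exp(-\phi-b-\iota u)$, where $b\in\R$ and $u\in\HH$ is bounded, respectively Lipschitz. Its total mass and its centered marginals are analytic in $(\phi,b,u)$. At a solution, their derivative in $(b,u)$ is $-(1\oplus G)$, which is invertible. The analytic implicit function theorem gives analyticity. The derivative $D\log\rho[\phi]f$ differs from $-f$ by an additive function, and it is orthogonal to all additive functions because the marginals are fixed. So it equals $-Pf$. Additive functions have the same mean under $\lambda$ and $\rho$, so $D\gamma(\phi)f=\rho((I-P)f)=\rho(f)$. One more differentiation gives $D^2\gamma$.

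In (d) we may assume that $\varepsilon$ is small, by (a). Let $w_s$ be the marginals of $w$. Then
\[
w'=w-\sum_s(w_s-1)+(r-1)(\lambda(w)-1)
\]
is stochastic, and $\log w'=\log w+O(\varepsilon)$. By (a)--(c), the map $\phi\mapsto\log\rho[\phi]$ is Lipschitz on each ball of $L^\infty$, with a constant depending only on $r$ and the radius. Since $\rho[-\log w']=w'$, (d) follows. \qed

\subsection{Towards the proof of Theorem~\ref{thm:per}}\label{sec:chain}

In this subsection constants depend only on $r$ and $B$. A \emph{box} of size $m$ is a product $V$ of $r$ sets with $m$ elements each. Its points are called \emph{edges}, and two edges \emph{meet} if they agree in some coordinate. A \emph{matching} is a set of $m$ edges no two of which meet. The edges that do not meet $e$ form a box $V-e$ of size $m-1$.

Let $w$ be a weight on $V$ with $|\log w|\le B$, and let $Z(V)$ be the average of $\prod_ew(e)$ over all matchings. Using the uniform measure on $V$, set
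\[
\rho_V=\rho[-\log w],\quad\pi_V(e)=m^{-r}\rho_V(e),\quad\widehat Z(V)=e^{-m\gamma(-\log w)},\quad D(V)=Z(V)/\widehat Z(V).
\]
We use the same notation for sub-boxes, with $\widehat Z(\emptyset)=1$. By Lemma~\ref{lem:scale}(a), $|\log\rho_V|\le C$ for all of them. If $w$ is stochastic, then $D(V)=Z(V)$. Define
\[
R(V)=\sum_{e\in V}\frac{w(e)\widehat Z(V-e)}{m^r\widehat Z(V)},\qquad
q_V(e)=\frac{w(e)\widehat Z(V-e)}{m^r\widehat Z(V)R(V)} .
\]
With $Z$ in place of $\widehat Z$, the first sum would be exactly $1$.

Let $T$, $G$ and $\iota$ belong to $\rho=\rho_V$. For $e\in V$, define $\eta^e\in\HH$ by $\ip{\eta^e}u=(\iota u)(e)$. If $e$ has law $\pi_V$, then $\eta^e$ has mean zero and covariance $G$. Put $\theta^e=T\eta^e$ and $v^e=\iota G^{-1}\theta^e$. Explicitly,
\[
\theta^e_s(x)=\sum_{t\ne s}\bigl(\rho_{st}(x,e^t)-1\bigr).
\]
So $|v^e|\le C$ by Lemma~\ref{lem:scale}(b), and $\sum_e\pi_V(e)v^e=0$.

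\begin{lemma}[Deleting an edge]\label{lem:step}
Uniformly in $e\in V$,
\[
\rho_{V-e}=\rho_V\exp\bigl(v^e/m+O(m^{-2})\bigr)\ \text{ on }V-e,\qquad q_V(e)=\pi_V(e)e^{O(1/m)},\qquad R(V)=e^{O(m^{-2})}.
\]
\end{lemma}

\begin{proof}
Multiplying $w$ by the exponential of an additive function multiplies $\widehat Z(V)$ and $w(e)\widehat Z(V-e)$ by the same number. So we may assume that $w=\rho$ and $\widehat Z(V)=1$. We may also assume that $m$ is large.

The uniform measure on $V-e$ is
\[
\lambda'=\bigotimes_s\Bigl(\lambda_s-\frac{\delta_{e^s}-\lambda_s}{m-1}\Bigr).
\]
Expand this product and use that $\rho$ is stochastic. With respect to $\lambda'$, the $s$th marginal of $\rho$ is $1-\theta^e_s/m+O(m^{-2})$, and the total mass is
\begin{equation}\label{eq:mass}
\lambda'(\rho)=1+m^{-2}\sum_{s<t}\bigl(\rho_{st}(e^s,e^t)-1\bigr)+O(m^{-3}).
\end{equation}
With respect to $\lambda$, the marginals of $\rho v^e$ are $\iota^*v^e=\theta^e$. Hence $\rho\exp(v^e/m)$ has $\lambda'$-marginals $1+O(m^{-2})$. Lemma~\ref{lem:scale}(d) gives the first assertion.

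Write $\rho_{V-e}=\rho e^u$ with $u$ additive. Then $\widehat Z(V-e)=\exp(-(m-1)\lambda'(u))$. Since $\rho_{V-e}$ is stochastic and $u=v^e/m+O(m^{-2})$,
\[
\lambda'(\rho)=\lambda'(\rho_{V-e}e^{-u})=1-\lambda'(u)+\frac1{2m^2}\ip{\theta^e}{G^{-1}\theta^e}+O(m^{-3}).
\]
Comparison with \eqref{eq:mass} yields
\[
\widehat Z(V-e)=1+\frac1m\Bigl[\sum_{s<t}\bigl(\rho_{st}(e^s,e^t)-1\bigr)-\frac12\ip{\theta^e}{G^{-1}\theta^e}\Bigr]+O(m^{-2}).
\]
The bracket is bounded. Under $\pi_V$, its first term has mean
\[
\sum_{s<t}\|\rho_{st}-1\|_2^2=\tfrac12\tr T^2 .
\]
The subtracted term has mean $\frac12\tr(TG^{-1}TG)=\frac12\tr T^2$, because $T$ and $G$ commute. So the bracket has mean zero. Therefore $R(V)=\sum_e\pi_V(e)\widehat Z(V-e)=1+O(m^{-2})$, and the estimate for $q_V$ follows.
\end{proof}

Now let $V_n=V$ have size $n$. We compare two laws on ordered matchings $(e_n,\dots,e_1)$, writing $V_{m-1}=V_m-e_m$. Under $\PP$, the matching has law proportional to $\prod_ew(e)$ and is listed in uniformly random order. Under $\QQ$, the edge $e_m$ is drawn from $q_{V_m}$, successively for $m=n,\dots,1$. The factors $\widehat Z$ telescope, so
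\[
\frac{d\PP}{d\QQ}=\frac1{D(V)}\prod_{m=1}^nR(V_m).
\]
By Lemma~\ref{lem:step}, the product is bounded above and below. Since both laws have mass one,
\begin{equation}\label{eq:compare}
C^{-1}\le D(V)\le C,\qquad \PP\le C\,\QQ .
\end{equation}
Also $D(V)^{-1}=\E_\PP\prod_mR(V_m)^{-1}$. Given $V_l$, the law of $(e_l,\dots,e_1)$ under $\PP$ is the law $\PP$ of the box $V_l$. The factors with $m>l$ have product $e^{O(1/l)}$. Hence
\begin{equation}\label{eq:harm}
D(V)^{-1}=\E_\PP\,D(V_l)^{-1}+O(1/l),\qquad1\le l\le n .
\end{equation}

Write $\pi_m=\pi_{V_m}$ and define
\[
\mu_m=\frac1n\Bigl(\sum_{j>m}\delta_{e_j}+m\pi_m\Bigr),\qquad\Delta_m=n(\mu_{m-1}-\mu_m).
\]
Each $\mu_m$ is a probability measure on $V$ with uniform marginals. The sequence runs from $\mu_n=\pi_V$ to the empirical measure $\mu_0$ of the matching. Let $\mathcal F_m$ be generated by $e_n,\dots,e_{m+1}$.

\begin{lemma}[An approximate martingale]\label{lem:mart}\leavevmode
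\begin{enumerate}[(a)]
\item The measure $|\Delta_m|$ has mass at most $C$. Its $s$th marginal gives mass at most $C/m$ to each point other than $e_m^s$.
\item Pointwise on $V$, $\E_\QQ[\,|\Delta_m|\mid\mathcal F_m]\le C\pi_m$ and $|\E_\QQ[\Delta_m\mid\mathcal F_m]|\le C\pi_m/m$.
\item If the functions $f_m:V\to[-1,1]$ are $\mathcal F_m$-measurable, then
\[
\E_\QQ\exp\Bigl(\sum_m\Delta_m(f_m)\Bigr)\le C\Bigl[\E_\QQ\exp\Bigl(C\sum_m\pi_m(f_m^2)\Bigr)\Bigr]^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\Delta_m$ is supported on $V_m$. With $e=e_m$, Lemma~\ref{lem:step} gives
\[
\Delta_m(x)=\one_{x=e}-m\pi_m(x)\one_{x\text{ meets }e}+\pi_m(x)\bigl(r-1+v^e(x)+O(1/m)\bigr)\one_{x\in V_m-e}.
\]
Since $\pi_m\le Cm^{-r}$, this implies (a). Given $\mathcal F_m$, the event $e=x$ has probability $\pi_m(x)(1+O(1/m))$. The edge $e$ meets $x$ with probability $r/m+O(m^{-2})$, and $v^e(x)$ has mean $O(1/m)$. As $1-r+(r-1)=0$, we get (b).

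Let $f$ be $\mathcal F_m$-measurable with $|f|\le2$. Then $\Delta_m(f)$ is bounded and $\Delta_m(f)^2\le C|\Delta_m|(f^2)$. By (b),
\[
\log\E_\QQ[e^{\Delta_m(f)}\mid\mathcal F_m]\le C\pi_m(|f|)/m+C\pi_m(f^2)\le C\bigl(m^{-2}+\pi_m(f^2)\bigr).
\]
Thus $\exp\sum_m\bigl(2\Delta_m(f_m)-C\pi_m(f_m^2)\bigr)$ has bounded expectation for a suitable $C$. The Cauchy--Schwarz inequality gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:per}]
Take $V=[n]^r$, $w=\rho$, $\pi=\pi_V$ and $l=\lfloor n^{1/4}\rfloor$. Any edges $x_1,\dots,x_l$, possibly meeting, define a weight $(i_1,\dots,i_r)\mapsto\rho(x_{i_1}^1,\dots,x_{i_r}^r)$ on $[l]^r$. Let $f(x_1,\dots,x_l)$ be the value of $1/D$ for this weight. Then $f$ is symmetric, and $|f|\le C$ by \eqref{eq:compare}. Under $\PP$ the order of the edges is uniform. Comparing sampling with and without replacement in \eqref{eq:harm} gives
\[
D(V)^{-1}=\E_\PP\,\mu_0^{\otimes l}(f)+O(1/l+l^2/n).
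\]
By Taylor's formula along a segment of probability measures,
\[
\mu_{m-1}^{\otimes l}(f)-\mu_m^{\otimes l}(f)=\frac ln\bigl(\Delta_m\otimes\mu_m^{\otimes(l-1)}\bigr)(f)+O(l^2/n^2).
\]
By Lemma~\ref{lem:mart}, the first term on the right is $O(l/n)$, and its conditional mean under $\QQ$ is $O(l/(nm))$. Orthogonality of martingale differences gives
\[
\E_\QQ|\mu_0^{\otimes l}(f)-\pi^{\otimes l}(f)|\le C\Bigl(\frac l{\sqrt n}+\frac{l\log(2n)}n+\frac{l^2}n\Bigr).
\]
By \eqref{eq:compare}, the same holds under $\PP$. Hence $D(V)^{-1}=\pi^{\otimes l}(f)+O(n^{-1/4})$.

Let $V^{(N)}=([n]\times[N])^r$ carry the weight obtained by composing $\rho$ with the projection to $[n]^r$. Apply the same argument to $V^{(N)}$, with the same $l$. The main term $\pi^{\otimes l}(f)$ does not change. So, uniformly in $N$,
\begin{equation}\label{eq:blow}
D(V)^{-1}=D(V^{(N)})^{-1}+O(n^{-1/4}).
\end{equation}

Now fix $n$ and let $N\to\infty$. Draw $x_1,\dots,x_{nN}\in[n]^r$ independently, from $\lambda$ or from $\pi$. Let $E$ be the event that every value occurs exactly $N$ times in every coordinate, that is, $\sum_i\eta^{x_i}=0$. Under $\lambda$, given $E$, the $r$ coordinate sequences are independent uniform arrangements. Therefore
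\[
D(V^{(N)})=\pi^{\otimes nN}(E)\big/\lambda^{\otimes nN}(E).
\]
Under both laws $\eta^x$ has mean zero and the same finite support. The differences of points of this support generate a lattice of full rank in $\HH$. The covariances are $G$ and $I$. By the lattice local limit theorem \cite[\S22]{BR}, each probability is asymptotic to the covolume of the lattice times $(2\pi nN)^{-\dim\HH/2}\det(\mathrm{Cov})^{-1/2}$. Thus $D(V^{(N)})\to(\det G)^{-1/2}$. Together with \eqref{eq:blow} and \eqref{eq:compare}, this proves the theorem.
\end{proof}

\subsection{Towards the proof of Proposition~\ref{prop:lin}}

Let $Q_n=\{1/n,\dots,1\}^r$. For $g\in\Lip$, put $\partial(g)=\sum_s\bigl(\int_{p^s=1}g-\int_{p^s=0}g\bigr)$.

\begin{lemma}[Riemann sums]\label{lem:riem}
Let $k\ge1$, let $f$ satisfy Assumption~\ref{ass}, and let $f_1(p)=\int f(p,\cdot)\,d\lambda^{\otimes(k-1)}$. Write $\sum'$ for the sum over the tuples in $Q_n^k$ without ties. Then
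\[
n\Bigl(n^{-rk}\sum\nolimits'f-\int f\Bigr)\longrightarrow\frac k2\,\partial(f_1)-\binom k2\sum_s\int_{p_1^s=p_2^s}f .
\]
The same holds if $f$ on the left is replaced by a sequence converging to $f$ in the Lipschitz norm on each chamber.
\end{lemma}

\begin{proof}
Divide $Q^k$ into cubes of side $1/n$, indexed by their upper corners. A cube whose corner has no tie lies in one chamber, up to its boundary. By Rademacher's theorem, for almost every $x\in Q^k$,
\[
n\bigl(f(\lceil nx\rceil/n)-f(x)\bigr)-\nabla f(x)\cdot(\lceil nx\rceil-nx)\to0,
\]
and this expression is uniformly bounded on such cubes. Each coordinate of $\lceil nx\rceil-nx$ converges weak-$*$ to $\frac12$. So in the limit these cubes contribute half the integral of the derivative of $f$ in the direction $(1,\dots,1)$. This direction is tangent to every tie hyperplane. By the divergence theorem on each chamber, the contribution equals $\frac k2\partial(f_1)$.

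The remaining cubes are omitted from the sum. Those with two or more ties have total volume $O(n^{-2})$. A cube with exactly one tie is bisected by the corresponding hyperplane. The average of $f$ over it is, up to $O(1/n)$, the mean of the one-sided limits. These cubes give the second term.

The same estimates bound the left side by a constant times the Lipschitz norm of $f$ on the chambers. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
By Lemma~\ref{lem:scale}(c), $\rho_n=\rho[\phi_n]$ converges in $\Lip$ to $\rho=\rho[\phi]$. The sums of the potentials also converge in $\Lip$. Applying Lemma~\ref{lem:riem} to these sums, we get
\[
e^{n\gamma(\phi_n)}\E_0e^{-n\hat\mu(\phi_n)}=e^{\frac12\sum_s(a_s(1)-a_s(0))+o(1)}\,\E_0\prod_i\rho_n(X_i).
\]
The restriction of $\rho_n$ to $Q_n$ has marginals $1+O(1/n)$. By Lemma~\ref{lem:scale}(d), its stochastic rescaling on $Q_n$ is
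\begin{equation}\label{eq:grid}
\tilde\rho_n=\rho_ne^{u_n},\qquad u_n\text{ additive},\quad u_n=O(1/n).
\end{equation}
Let $\bar u_n$ be the average of $u_n$ on $Q_n$. Then $\prod_i\rho_n(X_i)=e^{-n\bar u_n}\prod_i\tilde\rho_n(X_i)$. The average of $\rho_n=\tilde\rho_ne^{-u_n}$ on $Q_n$ is $1-\bar u_n+O(n^{-2})$. By Lemma~\ref{lem:riem} it is also $1+o(1/n)$, since uniform marginals give $\partial(\rho)=0$. Hence $n\bar u_n\to0$.

Apply Theorem~\ref{thm:per} to $\tilde\rho_n$. Its operator $T_n$ has trace zero, so $\det(I+T_n)=\dett(I+T_n)$. Viewed as step functions, the kernels $(\tilde\rho_n)_{st}-1$ converge uniformly to $\rho_{st}-1$. Since $\dett$ is continuous in the Hilbert--Schmidt norm \cite[Chapter 9]{Simon}, the proposition follows.
\end{proof}

\subsection{Towards the proof of Proposition~\ref{prop:rem}}

Let $\rho_n\to\rho$ be as in the proposition. Write $W=W_\rho$, and let $W_M$ be the same kernel with $c_M$ in place of $c$. Constants now depend only on $c$, and in particular not on $M$.

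\begin{lemma}\label{lem:exp}
There is $M_0\ge8$ such that, for $M\ge M_0$ and $n\ge M^3$, there are numbers $b_{n,M}$ with
\[
\E_{\rho_n}\exp\bigl(M^{1/3}|\Psi_n(h_M)-b_{n,M}|\bigr)\le C,\qquad
\limsup_n|b_{n,M}|\le\frac CM+\frac12|\tau(W-W_M)| .
\]
\end{lemma}

\begin{proof}
Use Section~\ref{sec:chain} with $V=Q_n$ and $w=\rho_n$. By \eqref{eq:compare}, it suffices to bound the exponential moment under $\QQ$. Let $h$ equal $h_M$ off ties and $0$ on ties. Write $p\approx q$ if $0<|p^s-q^s|\le4/M$ for some $s$. Define
\[
g_m(p)=\int h(p,\cdot)\,d\mu_m^{\otimes(k-1)}-\bar h(p),\qquad
H_m(p,q)=\int h(p,q,\cdot)\,d\mu_m^{\otimes(k-2)}.
\]
The measures $\mu_m$ and $\rho_n$ have uniform marginals, so \eqref{eq:small} gives
\begin{equation}\label{eq:gH}
\mu_m^{\otimes k}(|h|)+|\bar h|+|g_m|\le C/M,\qquad|H_m(p,q)|\le C/M+C\one_{p\approx q}.
\end{equation}
Put $\varepsilon=(\log M)/M$ and $\varepsilon_m=\min(1,n/(Mm))$. Then $\varepsilon_m\ge1/M$ and $\sum_{m=1}^n\varepsilon_m\le Cn\varepsilon$. By \eqref{eq:gH} and Lemma~\ref{lem:mart}(a),
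\begin{equation}\label{eq:Hm}
\pi_m\bigl(H_m(p,\cdot)^2\bigr)\le C\varepsilon_m,\qquad|\Delta_m|^{\otimes2}(|H_m|)\le C\varepsilon_m .
\end{equation}

\emph{Centering.} Let
\[
J_m=n\bigl[\mu_m^{\otimes k}(h)-\rho_n^{\otimes k}(h)-k(\mu_m-\rho_n)(\bar h)\bigr],\qquad b_{n,M}=J_n .
\]
Since $U_n(h_M)=(1+O(1/n))\mu_0^{\otimes k}(h)$, we have $\Psi_n(h_M)=J_0+O(1/M)$. By \eqref{eq:grid} and \eqref{eq:gH}, replacing $\mu_n(p)$ by $n^{-r}\rho_n(p)$ changes $J_n$ by $O(1/M)$. Now apply Lemma~\ref{lem:riem} to $h_M\rho_n^{\otimes k}$ and to its marginal $\bar h\rho_n$. The boundary terms cancel, and the tie term is $-\frac12\tau(W-W_M)$. This proves the bound on $b_{n,M}$.

Multilinear expansion gives
\[
J_{m-1}-J_m=k\Delta_m(g_m)+\frac1n\binom k2\Delta_m^{\otimes2}(H_m)+O(n^{-2}).
\]
Summing and using \eqref{eq:Hm}, we obtain
\begin{equation}\label{eq:ito}
\Psi_n(h_M)-b_{n,M}=k\sum_m\Delta_m(g_m)+O(\varepsilon).
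\end{equation}

\emph{Concentration of $g_m(p)$.} Fix $m$ and $p\in Q_n$. In the same way,
\[
n\bigl(g_m(p)-g_n(p)\bigr)=(k-1)\sum_{j>m}\Delta_j\bigl(H_j(p,\cdot)\bigr)+O(1).
\]
When $|\zeta|$ is less than a small constant, Lemma~\ref{lem:mart}(c) and \eqref{eq:Hm} give
\[
\E_\QQ\,e^{\zeta n(g_m(p)-g_n(p))}\le Ce^{C\zeta^2n\varepsilon}.
\]
For the other real $\zeta$ this also holds, because $|g_m-g_n|\le C\varepsilon$. Since $h$ is bounded and $CM$-Lipschitz on chambers, \eqref{eq:grid} gives $g_n(p)=O(M/n)$. So $ng_n(p)^2\le C\varepsilon$ for $n\ge M^3$. Integrating over a Gaussian $\zeta$, we find a constant $c_0>0$ with
\begin{equation}\label{eq:subg}
\E_\QQ\exp\bigl(c_0\,n\,g_m(p)^2/\varepsilon\bigr)\le C .
\end{equation}

\emph{The exponential moment.} For large $M$, Lemma~\ref{lem:mart}(c) applies to $f_m=\pm kM^{1/3}g_m$. By \eqref{eq:ito}, it remains to bound $\E_\QQ\exp(C_1M^{2/3}\sum_m\pi_m(g_m^2))$ for a constant $C_1$. Take $M_0$ so large that $C_1M^{2/3}\le c_0/\varepsilon$ for $M\ge M_0$. Jensen's inequality, the bound $\pi_m\le Cm^{-r}$ and \eqref{eq:subg} give
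\[
\E_\QQ\exp\bigl(C_1M^{2/3}n\,\pi_m(g_m^2)\bigr)\le Cm^{-r}\sum_{p\in Q_n}\E_\QQ\,e^{c_0ng_m(p)^2/\varepsilon}\le C(n/m)^r .
\]
By H\"older's inequality with $n$ equal exponents, the required expectation is at most
\[
C\prod_{m=1}^n(n/m)^{r/n}\le Ce^r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rem}]
Part (a) follows from Lemma~\ref{lem:exp}. For (b), let $f\in\Lip$. Apply Proposition~\ref{prop:lin} to $-\log\rho_n-f/\sqrt n$ and to $-\log\rho_n$. Since $\gamma(-\log\rho_n)=0$, Lemma~\ref{lem:scale}(c) gives
\[
\log\E_{\rho_n}e^{\xi_n(f)}=-n\gamma\bigl(-\log\rho_n-f/\sqrt n\bigr)-\sqrt n\,\rho_n(f)+o(1)\longrightarrow\tfrac12\|Pf\|^2_{L^2(\rho)}.
\]
So the finite-dimensional distributions of $\xi_n$ converge to those of $\xi$.

Fix $M$. Separating the tuples with a repeated index, we have
\[
nU_n(c_M)=nF_M(\hat\mu(\Phi))+\binom k2\Bigl[\hat\mu^{\otimes k}(c_M)-\int c_M(p,p,\cdot)\,\hat\mu(dp)\,d\hat\mu^{\otimes(k-2)}\Bigr]+O(1/n).
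\]
The middle term converges in probability to $\frac12(\rho^{\otimes2}(W_M)-\tr W_M)$. Expand $F_M$ to second order at $\rho_n(\Phi)$, and let $(\omega_j,u_j)$ be the finitely many nonzero eigenpairs of $PW_MP$. Jointly with $\xi_n$, the variable $\Psi_n(c_M)$ converges in law to
\[
\frac12\sum_j\omega_j\bigl(\xi(u_j)^2-1\bigr)+\frac12\bigl[\tr(PW_M)+\rho^{\otimes2}(W_M)-\tr W_M\bigr].
\]
By \eqref{eq:P}, the bracket equals $-\tr(G^{-1}\iota^*W_M\iota)$. The operator $\iota\iota^*$ is the sum of the $r$ centered conditional expectations, so
\[
\tr(\iota^*W_M\iota)=\tau(W_M)-r\rho^{\otimes2}(W_M).
\]
The bracket is therefore $-\Theta(W_M)$, and the limit is $Y(W_M)$.

As $M\to\infty$, $c_M\to c$ boundedly at tuples without ties. This also holds at tuples with exactly one tie, because the two tied coordinates are moved independently with the same continuous law. Hence $W_M\to W$ in the Hilbert--Schmidt norm and $\tau(W_M)\to\tau(W)$. The centered quadratic part of $Y(W)$ is linear in $W$ and has variance $\frac12\|PWP\|_{\mathrm{HS}}^2$. So $Y(W_M)\to Y(W)$ in $L^2$. By Lemma~\ref{lem:exp},
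\[
\lim_{M\to\infty}\limsup_n\E_{\rho_n}|\Psi_n(h_M)|=0 .
\]
Since $\Psi_n(c)=\Psi_n(c_M)+\Psi_n(h_M)$, this proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:red}}

Choose $B$ with $|\log\rho|\le B-1$ for all $\rho\in\mathcal D$. Let $\Pi_B$ be the convex set of stochastic densities with $|\log\rho|\le B$. Since $h_M\to0$ in $L^2$, we can fix $M\ge M_0$ so that $W_\rho-W_M$ has norm at most $\frac12$ on $L^2(\rho)$ for every $\rho\in\Pi_B$. Here $W_M$ is formed with the same $\rho$. Then choose $K>0$ with $D^2F_M+KI\ge0$ on the simplex.

The form $\ip u{W_Mu}$ is the Hessian $D^2F_M(\rho(\Phi))$ evaluated on the vector $\rho(u\Phi)$. So the kernel $\widetilde W(p,q)=W_\rho(p,q)+K\Phi(p)\cdot\Phi(q)$ satisfies
\begin{equation}\label{eq:pos}
I+\widetilde W\ge\tfrac12I\quad\text{on }L^2(\rho),\qquad\rho\in\Pi_B .
\end{equation}
The second variation of $\mathcal I_z$ at $\rho$ in the direction $u\rho$ is $\ip u{(I+\widetilde W)u}$. Hence $\mathcal I_z$ is strictly convex on $\Pi_B$.

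Let $\mu$ minimize $\mathcal I_z$ on $\Pi$, and put $\phi=\phi_\mu+K(\mu(\Phi)-z)\cdot\Phi$. Compare $\mu$ with $(1-\zeta)\mu+\zeta\nu$ for $\nu\in\Pi$, use the convexity of $\Ent$, and let $\zeta\downarrow0$. This gives $\mu(\phi)+\Ent(\mu)\le\nu(\phi)+\Ent(\nu)$, so $\mu=\rho[\phi]$. If $z\in\mathcal U$, then $\frac K2|\mu(\Phi)-z|^2<\varepsilon_0$. For small $\varepsilon_0$ this implies $\|\phi\|_\Lip\le\Lambda+1$, so $\mu\in\mathcal D\subset\Pi_B$. Strict convexity proves (a).

The function $\phi^z$ solves
\begin{equation}\label{eq:fix}
\phi-\phi_{\rho[\phi]}-K\bigl(\rho[\phi](\Phi)-z\bigr)\cdot\Phi=0 .
\end{equation}
The left side is analytic on $\Lip\times\R^d$, by \eqref{eq:multi} and Lemma~\ref{lem:scale}(c). Its derivative in $\phi$ is $I+\widetilde WP$. The operator $\widetilde WP$ is bounded from $L^\infty$ to $\Lip$, hence compact on $\Lip$. If $f+\widetilde WPf=0$, then pairing with $Pf$ and using \eqref{eq:pos} gives $Pf=0$, and so $f=0$. By the Fredholm alternative the derivative is invertible.

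Thus \eqref{eq:fix} has an analytic branch of solutions near each $z\in\mathcal U$. Locally along this branch, $\rho[\phi]$ lies in $\Pi_B$. It is a critical point of $\mathcal I_z$ there, because $\phi+\log\rho[\phi]$ is additive. By strict convexity it equals $\rho_z$. This proves (b).

Since $\Gamma$ is differentiable and $\rho_z$ is a minimizer, $\nabla\Gamma(z)=K(z-\rho_z(\Phi))$. Let $u$ be the derivative of $\log\rho_z$ in a direction $v\in\R^d$. Differentiating \eqref{eq:fix} and applying $P$ gives $(A+KSS^*)u=KSv$. The operator $A+KSS^*=I+P\widetilde WP$ is invertible by \eqref{eq:pos}. The derivative of $\rho_z(\Phi)$ is $S^*u$, and \eqref{eq:hess} follows. \qed

\subsection{The examples in Remark~\ref{rem:sharp}}\label{sec:ex}

Let $r=k=2$ and $c(p,q)=-\frac12f(p)f(q)$, where $f(x,y)=\sqrt2\cos2\pi(x-y)$. Then $nU_n(c)=-\frac n2\hat\mu(f)^2+O(1)$, so
\[
L_n\asymp\sqrt n\int_\R e^{-n\zeta^2/2}\,\E_0e^{n\zeta\hat\mu(f)}\,d\zeta .
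\]
The potentials of $-\zeta f$ are constant, and $e^{-\gamma(-\zeta f)}=\sum_j(\zeta^2/2)^j/j!^2$. The product of this series with $e^{-\zeta^2/2}$ is less than $1$ for $\zeta\ne0$, and equals $1-\zeta^4/16+O(\zeta^6)$ near zero. Proposition~\ref{prop:lin} applies uniformly for bounded $\zeta$. Large $\zeta$ are negligible because $f$ is bounded. Hence $L_n\asymp n^{1/4}$.

Now let $r=2$, $k=1$ and $0<\vartheta<1$. Take $c(x,y)=g(x-y)$, where
\[
g(x)=\sum_{j\ge0}2^{-\vartheta j}\bigl(1-\cos(2\pi2^jx)\bigr).
\]
This cost is H\"older continuous of order $\vartheta$, and $e^{-\Gamma_0}=\int_0^1e^{-g}$. Expanding the exponential shows that the Fourier coefficients of $e^{-g}$ are nonnegative and summable. The coefficient at $n=2^j$ is at least a constant times $n^{-\vartheta}$.

The matrix $(e^{-c(i/n,i'/n)})_{i,i'}$ is circulant. Its row mean is the sum of the Fourier coefficients at multiples of $n$. For $n=2^j$, this is at least $e^{-\Gamma_0}(1+c_1n^{-\vartheta})$ with $c_1>0$. By \eqref{eq:compare}, along these $n$,
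\[
e^{n\Gamma_0}L_n\ge C^{-1}(1+c_1n^{-\vartheta})^n,
\]
which grows faster than every power of $n$.

\end{document}
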